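# Robust learning of bounded-treewidth graphical models with unknown structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A balanced Bayesian network can be learned efficiently from adversarially corrupted samples when its graph is known. Removing this knowledge is an open problem of Cheng, Diakonikolas, Kane and Stewart. We solve it for all models of bounded treewidth, with no assumption on degrees, faithfulness or correlation decay. If an $\epsilon$ fraction of the samples is corrupted, our polynomial-time algorithm learns a balanced model of treewidth $k$ to total variation error $O(\epsilon\log^{(k+1)/2}(1/\epsilon))$. This error is independent of the dimension and optimal up to the logarithmic factor. The proof rests on two results. Low-degree polynomials of such models are certifiably hypercontractive, even at low temperature. The search over graphs has a convex relaxation that can be rounded to a sampler with negligible loss in likelihood.

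## 1 Introduction

Graphical models of bounded treewidth are a standard class of distributions with tractable inference. The best tree for a data set is found by a spanning tree computation (Chow & Liu, 1968), whose sample complexity is well understood (Bhattacharyya et al., 2021). For larger treewidth, maximum likelihood is NP-hard (Srebro, 2001). Efficient learners are known under connectivity assumptions (Narasimhan & Bilmes, 2004; Chechetka & Guestrin, 2007), or when a tree or chordal skeleton is given (Choo et al., 2024; Bhattacharyya et al., 2024).

These guarantees do not cover outliers. Replacing an $\epsilon$ fraction of the data can shift the statistics of all $n$ variables by order $\epsilon$, and the errors add up. Agnostic bounds in KL divergence do not help, since moving mass $\epsilon$ to one point can put a distribution at divergence $\Omega(\epsilon n)$ from the whole class.

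Diakonikolas et al. (2016) obtained dimension-independent error for product distributions. Cheng et al. (2018) extended this to *balanced* Bayesian networks, whose conditional probabilities are bounded away from zero. They assumed that the graph is known, and left the unknown case open. Diakonikolas et al. (2021) allow an unknown graph for Ising models under Dobrushin's high-temperature condition. For zero-field tree Ising models, Boix-Adserà et al. (2021) robustly learn low-order marginals, which does not control the joint distribution. This leaves the question: *can a strongly correlated model be learned robustly and efficiently without knowing its graph?*

We answer it positively for every fixed treewidth. Our contributions are:

- a polynomial-time learner for balanced models of treewidth $k$, with total variation error $O(\epsilon\log^{(k+1)/2}(1/\epsilon))$, which for $k=1$ outputs a tree;
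- a dimension-free hypercontractive inequality for these models, with a sum-of-squares proof;
- a convex relaxation that turns estimated low-order moments into an autoregressive model fitting them nearly as well as the best model of treewidth $k$;
- applications to polytrees with unknown skeleton and to agnostic learning in total variation.

## 2 Preliminaries

**Notation.** The variables are indexed by $V=\{1,\dots,n\}$ and take values in an alphabet $\Sigma$ of size $q\ge2$. We fix $k\ge1$ and put $K=k+1$. Let $\mathcal V$ be the span of the functions on $\Sigma^n$ that depend on at most $K$ variables. Expectations $\mathbb E$ and norms $\|\cdot\|_t$ are taken under the target distribution $P$, and $\mathbb E_S$ is the average over a multiset $S$. Running times count operations on real numbers.

**Junction trees.** A junction tree is a tree whose nodes carry bags $B_i\subseteq V$, such that the nodes containing any given variable form a nonempty subtree. A distribution *factorizes* on it if it is a product of functions of single bags. It has treewidth at most $k$ if the bags can be taken of size at most $K$, in which case $n$ nodes suffice.

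Choose any root, and number the nodes so that parents precede children. We call this a *rooted order*. Let $R_i$ be the intersection of $B_i$ with its parent bag, with $R_1=\emptyset$. Then (Lauritzen, 1996)
$$P(x)=\prod_i P(x_{B_i\setminus R_i}\mid x_{R_i}).\tag{1}$$
Thus the marginal on the first $i$ bags factorizes on the corresponding subtree. Conditioning on some variables preserves the factorization, with those variables deleted from the bags. Empty bags are allowed.

**Definition 1 (Balanced models).** The class $\mathcal T(k,\alpha)$ consists of the distributions of treewidth at most $k$ such that $P(x_U)\ge\alpha^{|U|}$ for all $U\subseteq V$ and all $x_U$.

Any Bayesian network whose conditional probabilities are at least $\alpha$ satisfies this inequality, as one sees by generating its variables in order. By (1), it also holds if all bag marginals are at least $\alpha$. Note that $q\le1/\alpha$. Throughout, $C$ denotes a computable constant that depends only on $k$ and $\alpha$ and may change between occurrences.

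**Definition 2 (Corruption).** An $\epsilon$-corrupted sample is obtained by drawing $m$ independent points and letting an adversary inspect them and replace any $\epsilon m$ of them.

**Sums of squares.** Regard the coefficients of $p\in\mathcal V$ as indeterminates. For polynomials $F,G$ in these indeterminates, $F\preceq G$ means that $G-F$ is a sum of squares. This relation is preserved by addition and by multiplication by a sum of squares. Nonnegative quadratic forms are sums of squares, so $0\le F\le G$ for quadratic forms implies $F^2\preceq G^2$. Lagrange's identity gives $\langle a,b\rangle^2\preceq\|a\|^2\|b\|^2$.

## 3 Robust learning with unknown structure

Fix $P\in\mathcal T(k,\alpha)$. We measure estimation errors relative to $P$ itself.

- A linear functional $\hat{\mathbb E}$ on $\mathcal V$ is *$\delta$-accurate* if $\hat{\mathbb E}1=1$ and $|\hat{\mathbb E}p-\mathbb Ep|\le\delta\|p\|_2$ for all $p\in\mathcal V$.
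- A quadratic form $s$ on $\mathcal V$ is *$\eta$-accurate* if $|s(p)-\mathbb Ep^2|\le\eta\,\mathbb Ep^2$ for all $p\in\mathcal V$.

Neither notion mentions a graph. We show how to compute accurate functionals, and how to convert them into models. Full proofs are in the appendix.

### 3.1 Hypercontractivity

Fix a rooted order, and let $\mathcal F_i$ be generated by the variables in the first $i$ bags. For $y\in\Sigma^{B_i}$, define the *innovation*
$$\xi_{i,y}(x)=\mathbf 1[x_{B_i}=y]-\mathbf 1[x_{R_i}=y_{R_i}]\,P(y\mid y_{R_i}).$$
By (1), $\mathbb E[\xi_{i,y}\mid\mathcal F_{i-1}]=0$. Also $\sum_y\xi_{i,y}^2\le2$, since this is the squared distance between two probability vectors.

An *expansion of order $j$* is a linear combination of products $\xi_{i_1,y_1}\cdots\xi_{i_l,y_l}$ with $i_1<\dots<i_l$ and $0\le l\le j$. Its *energy* is the sum of its squared coefficients. Let $\mathcal W_j$ be the span of the functions that depend on a union of at most $j$ bags. Every expansion of order $j$ lies in $\mathcal W_j$, and $\mathcal V\subseteq\mathcal W_K$.

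Products of innovations are not orthogonal in general. Nevertheless, every low-degree function has an expansion whose energy is comparable to its second moment.

**Lemma 1.** *Let a positive distribution factorize on a junction tree, and suppose that every configuration of a union of at most $j$ bags has probability at least $\beta$. For every rooted order, each $p\in\mathcal W_j$ has an expansion of order $j$ with energy at most $\Lambda_j\mathbb Ep^2$, where $\Lambda_0=1$ and $\Lambda_j=2^{j-1}\Lambda_{j-1}^2/\beta$.*

*Proof sketch.* The coefficient of $\xi_{i,y}$ in the martingale decomposition of $p$ has lower degree, but its norm is controlled only on the event $x_{R_i}=y_{R_i}$. We re-root the tree at $R_i$. The innovations of the conditioned model are then innovations of the unconditioned model, which extends the coefficient to the whole space with comparable norm. ∎

**Theorem 1.** *There is $\Lambda=\alpha^{-2^{O(k)}}$ such that, for all $P\in\mathcal T(k,\alpha)$ and $p\in\mathcal V$:*

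*(a) $\|p\|_t^2\le(2t)^K\Lambda\|p\|_2^2$ for all $t\ge2$;*

*(b) $\max_x p(x)^2\le(2n+1)^K\Lambda\|p\|_2^2$;*

*(c) $\mathbb Ep^4\preceq\kappa(\mathbb Ep^2)^2$, where $\kappa=144^K\Lambda^2$.*

For the uniform distribution on the hypercube, a statement like (c) is due to Barak et al. (2012). Theorem 1 also covers strongly correlated models, such as a star with $n-1$ edges of constant strength.

### 3.2 Convex relaxation

A functional with $\hat{\mathbb E}1=1$ defines consistent *pseudomarginals* $\mu_A(y)=\hat{\mathbb E}\,\mathbf 1[x_A=y]$ for $|A|\le K$. Suppose that they are positive.

A *family* is a pair $(v,R)$ with $|R|\le k$ and $v\notin R$. For weights $w$ on families, let
$$c(w)=\sum_{v,R}w_{v,R}\,(e_{R\cup\{v\}}-e_R),$$
where $e_A$ is the unit vector indexed by the set $A$. Write $H_\mu(v\mid R)$ for conditional entropy under $\mu_{R\cup\{v\}}$. We solve the following linear program in $w^1,\dots,w^n\ge0$:
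$$\min\ \sum_{v,R}w^1_{v,R}H_\mu(v\mid R)\quad\text{s.t.}\quad c(w^t)=c(w^1),\quad w^t_{t,\emptyset}\ge1,\quad\sum_{v,R}w^t_{v,R}\le n\quad(t\in V).\tag{2}$$
There is no acyclicity constraint. The program asks only that the same fractional model can be rooted at every variable.

**Proposition 1.** *Given $\hat{\mathbb E}$ with all pseudomarginals at least $\alpha^K/2$, and $\zeta\in(0,1)$, one can compute $g\in\mathcal V$ and a distribution $Q$ such that*
$$Q\ge e^g\ \text{ pointwise},\qquad \hat{\mathbb E}g\ge\hat{\mathbb E}\log P'-\zeta$$
*for every positive $P'$ of treewidth at most $k$. Constructing, evaluating and sampling $Q$ take time $\mathrm{poly}(n^k,1/\zeta)$. For $k=1$, $Q$ can be taken to be tree-structured.*

Keeping one orientation per root follows Martin's (1991) formulation of spanning trees, and $c(w)$ is essentially Studený's (2005) standard imset. Our rounding uses conditional entropy decompositions (Globerson & Jaakkola, 2007), together with a clamping inequality like the one Weller & Domke (2016) proved for tree-reweighted bounds. A different relaxation of structure learning appears in Sesh Kumar & Bach (2013).

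Although $\log Q$ may be complicated, its lower bound $g$ has low degree. Theorem 1 therefore applies to $g-\log P$.

**Lemma 2.** *Let $\hat{\mathbb E}$ be $\delta$-accurate with $\delta\le1/C$, and apply Proposition 1 with $\zeta\le\delta^2$. Then $f=g-\log P$ satisfies*
$$\|f\|_2\le48\kappa\delta,\qquad \mathrm{KL}(P\|Q)\le-\mathbb Ef\le49\kappa\delta^2.$$

### 3.3 Algorithm and learning guarantee

From now on $\epsilon\le1/C$, the failure probability is $\tau\in(0,1)$, and
$$m\ge C\,n^{4K}\epsilon^{-2}\log\frac1{\epsilon\tau}.\tag{3}$$
We use two estimators from robust statistics. The first adapts the covariance estimator of Kothari et al. (2018), in the filtering form of Zhu et al. (2022).

**Lemma 3.** *Let $\epsilon\le\gamma\le1/C$, and let a distribution $\tilde P$ satisfy $\tilde P\le3P$ and $\|\tilde P/P-1\|_2\le\gamma$. From a $\gamma^2$-corrupted sample of size $m$ from $\tilde P$, one can compute in time $\mathrm{poly}(m)$ a quadratic form that is $C\gamma$-accurate with probability at least $1-\tau$.*

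The second is the spectral filter, applied after whitening.

**Lemma 4.** *With probability at least $1-\tau$, an $\epsilon$-corrupted sample of size $m$ from $P$ has the following property. Given any $\eta\le1/2$ and any $\eta$-accurate form, one can compute from the sample, in time $\mathrm{poly}(m)$, a functional that is $C(\epsilon\log^{K/2}(1/\epsilon)+\sqrt{\epsilon\eta})$-accurate.*

Applying Lemmas 3, 4 and 2 once gives total variation error $O(\epsilon^{3/4})$. To improve it, we re-estimate second moments from the learned model, as Diakonikolas et al. (2021) do for Ising models. Our model $Q$ need not be hypercontractive, so its moments cannot be used directly. However, its uncontrolled part has mass only *quadratic* in the current error.

**Lemma 5.** *Suppose that $Q\ge e^fP$, $\|f\|_2\le\gamma\le1/10$ and $\mathbb Ef\ge-\gamma^2$. Then $Q=(1-\rho)\tilde P+\rho N$ for distributions $\tilde P,N$ with*
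$$\rho\le2\gamma^2,\qquad\tilde P\le3P,\qquad\|\tilde P/P-1\|_2\le3\gamma.$$

The algorithm first applies Lemma 3 to the input, with $\gamma=\sqrt\epsilon$, to obtain a form $s$. It then repeats the following steps $\lceil\log_2(1/\epsilon)\rceil+1$ times and returns the last $Q$.

1. Apply Lemma 4 to the input and $s$, obtaining $\hat{\mathbb E}$.
2. Apply Proposition 1 to $\hat{\mathbb E}$ with $\zeta=\epsilon^2$, obtaining $Q$.
3. Draw $m$ points from $Q$, and apply Lemma 3 to them to obtain a new $s$.

**Theorem 2.** *Let $P\in\mathcal T(k,\alpha)$ and $\epsilon\le1/C$. Given an $\epsilon$-corrupted sample whose size satisfies (3), the algorithm runs in time $\mathrm{poly}(m)$. With probability at least $1-\tau$, its output satisfies*
$$\mathrm{KL}(P\|Q)\le C\epsilon^2\log^{k+1}(1/\epsilon),\qquad d_{\mathrm{TV}}(P,Q)\le C\epsilon\log^{(k+1)/2}(1/\epsilon).$$
*The distribution $Q$ can be evaluated and sampled in time $\mathrm{poly}(n^k,1/\epsilon)$.*

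### 3.4 Optimality

A standard argument shows that error $\Omega(\epsilon)$ is unavoidable. Take $\alpha\le1/(2q)$ and $\epsilon\le1/q$. Let $P_1$ be uniform, and obtain $P_2$ by moving mass $\epsilon/2$ between two values of the first variable. Both belong to $\mathcal T(k,\alpha)$. Under an optimal coupling, a sample from $P_2$ is an $\epsilon$-corruption of a sample from $P_1$, except with probability $e^{-\epsilon m/6}$. Every output is at distance at least $\epsilon/4$ from one of them.

For efficient statistical query algorithms, a further factor $\sqrt{\log(1/\epsilon)}$ is necessary already for binary product distributions (Diakonikolas et al., 2022).

## 4 Applications

**Trees and polytrees.** The moral graph of a polytree of in-degree at most $k$ has treewidth at most $k$. Theorem 2 therefore gives the following.

**Corollary 1.** *Polytrees of in-degree at most $k$, with conditional probabilities at least $\alpha$, can be learned from $\epsilon$-corrupted samples in polynomial time to total variation error $C\epsilon\log^{(k+1)/2}(1/\epsilon)$, without knowing the skeleton. Balanced trees can be learned properly to error $C\epsilon\log(1/\epsilon)$.*

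**Agnostic learning in total variation.** By the coupling of Section 3.4, samples from any distribution within $\epsilon/2$ of $P$ are $\epsilon$-corrupted samples from $P$, except with probability $e^{-\epsilon m/6}\le\tau$.

**Corollary 2.** *Let $P^*$ be any distribution within total variation distance $\epsilon/2$ of $\mathcal T(k,\alpha)$. Given $m$ independent samples from $P^*$, the algorithm returns $Q$ with $d_{\mathrm{TV}}(P^*,Q)\le C\epsilon\log^{(k+1)/2}(1/\epsilon)$, with probability at least $1-2\tau$.*

## 5 Conclusion

Balanced models of bounded treewidth can be learned in polynomial time with nearly optimal robustness, without knowing their graph. Several questions remain. Our constants are doubly exponential in $k$, the sample size is not optimized, and the output is improper for $k\ge2$. The proof needs balance, since Theorem 1 has no uniform constant even for a single rare bit. It also does not cover Bayesian networks of unbounded treewidth.

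## References

- Barak, Brandão, Harrow, Kelner, Steurer, Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
- Bhattacharyya, Gayen, John, Sen, Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.
- Bhattacharyya, Gayen, Price, Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. STOC, 2021.
- Boix-Adserà, Bresler, Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. FOCS, 2021.
- Chechetka, Guestrin. Efficient principled learning of thin junction trees. NIPS, 2007.
- Cheng, Diakonikolas, Kane, Stewart. Robust learning of fixed-structure Bayesian networks. NeurIPS, 2018.
- Choo, Yang, Bhattacharyya, Canonne. Learning bounded-degree polytrees with known skeleton. ALT, 2024.
- Chow, Liu. Approximating discrete probability distributions with dependence trees. IEEE Trans. Inf. Theory, 1968.
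- Diakonikolas, Kamath, Kane, Li, Moitra, Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- Diakonikolas, Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
- Diakonikolas, Kane, Stewart, Sun. Outlier-robust learning of Ising models under Dobrushin's condition. COLT, 2021.
- Diakonikolas, Kane, Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. COLT, 2022.
- Globerson, Jaakkola. Approximate inference using conditional entropy decompositions. AISTATS, 2007.
- Kothari, Steinhardt, Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
- Lauritzen. *Graphical Models*. Oxford University Press, 1996.
- Martin. Using separation algorithms to generate mixed integer model reformulations. Oper. Res. Lett., 1991.
- Narasimhan, Bilmes. PAC-learning bounded tree-width graphical models. UAI, 2004.
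- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.
- Sesh Kumar, Bach. Convex relaxations for learning bounded-treewidth decomposable graphs. ICML, 2013.
- Srebro. Maximum likelihood bounded tree-width Markov networks. UAI, 2001.
- Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.
- Weller, Domke. Clamping improves TRW and mean field approximations. AISTATS, 2016.
- Zhu, Jiao, Steinhardt. Robust estimation via generalized quasi-gradients. Inf. Inference, 2022.

## Appendix A. Proofs for Section 3.1

Grouping the products in an expansion of order $j$ by their last factor gives
$$p=c_0+\sum_i d_i,\qquad d_i=\sum_y\xi_{i,y}c_{i,y}.\tag{4}$$
Here $c_0$ is constant and each $c_{i,y}$ is an $\mathcal F_{i-1}$-measurable expansion of order $j-1$. The $d_i$ are martingale differences, and $d_i^2\le2\sum_yc_{i,y}^2$.

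For $t\ge2$, every martingale satisfies $\|M_i\|_t^2\le\|M_{i-1}\|_t^2+(t-1)\|M_i-M_{i-1}\|_t^2$ (Rio, 2009). Hence $\|p\|_t^2\le c_0^2+2(t-1)\sum_{i,y}\|c_{i,y}\|_t^2$. By induction, an expansion of order $j$ and energy $\mathcal E$ satisfies
$$\|p\|_t^2\le(2(t-1))^j\,\mathcal E.\tag{5}$$

**Proof of Lemma 1.** We use induction on $j$, simultaneously over all models and rooted orders. The case $j=0$ is trivial. Let $j\ge1$ and $d_i=\mathbb E[p\mid\mathcal F_i]-\mathbb E[p\mid\mathcal F_{i-1}]$.

*Step 1: the degree drops.* We claim that $d_i$ is a sum of functions, each depending on $B_i$ and at most $j-1$ earlier bags.

Consider a function $h$ of $j$ bags. Replace each of these bags by its nearest ancestor among the first $i$ nodes, possibly itself. By (1), $\mathbb E[h\mid\mathcal F_i]$ depends only on the resulting bags. If node $i$ is not among them, this function is $\mathcal F_{i-1}$-measurable and contributes nothing to $d_i$. Otherwise it depends on $B_i$ and at most $j-1$ earlier bags. Averaging over $X_{B_i\setminus R_i}$ given $X_{R_i}$ preserves this property, which proves the claim.

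Let $c_{i,y}$ be $d_i$ with $x_{B_i}=y$ substituted, so that $d_i=\sum_y\mathbf 1[x_{B_i}=y]c_{i,y}$. Subtracting $\mathbb E[d_i\mid\mathcal F_{i-1}]=0$ gives
$$d_i=\sum_y\xi_{i,y}c_{i,y}.\tag{6}$$
Let $P'$ be the marginal on the first $i-1$ bags, and let $P'_y$ be $P'$ conditioned on $x_{R_i}=y_{R_i}$. By (1),
$$\mathbb Ed_i^2=\sum_yP(y)\,\mathbb E_{P'_y}c_{i,y}^2\ge\beta\sum_y\mathbb E_{P'_y}c_{i,y}^2.\tag{7}$$

*Step 2: extending the coefficients.* For $i=1$ the coefficients are constants, and we put $c'_{1,y}=c_{1,y}$. For $i\ge2$, take the tree on the first $i-1$ nodes. Attach a new node with bag $R_i$ to the parent of $i$, and make it the root. This is a junction tree for $P'$, and deleting $R_i$ from its bags gives one for $P'_y$.

The model $P'_y$ satisfies the hypothesis with $j-1$ and the same $\beta$. Indeed, a union of $j-1$ bags together with $R_i$ lies in a union of $j$ original bags, and a conditional probability is at least the joint probability. By Step 1 and induction, $c_{i,y}$ has an expansion of order $j-1$ in the innovations of $P'_y$, with energy at most $\Lambda_{j-1}\mathbb E_{P'_y}c_{i,y}^2$. The root bag is now empty, so its innovation is zero and can be omitted.

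Conditioning on the root bag leaves every other factor in (1) unchanged. Each remaining innovation of $P'_y$ is therefore the restriction to $x_{R_i}=y_{R_i}$ of a distinct innovation of $P'$, at the same node and for the same rooted order. Substituting these innovations defines a function $c'_{i,y}$ that agrees with $c_{i,y}$ on that event. It belongs to $\mathcal W_{j-1}$ for the first $i-1$ bags. By (5) with $t=2$,
$$\mathbb E_{P'}(c'_{i,y})^2\le2^{j-1}\Lambda_{j-1}\mathbb E_{P'_y}c_{i,y}^2.\tag{8}$$

*Step 3: reassembling.* Since $\xi_{i,y}$ vanishes unless $x_{R_i}=y_{R_i}$, we may replace $c_{i,y}$ by $c'_{i,y}$ in (6). Apply induction to $P'$ with the original rooted order. This expands $c'_{i,y}$ in the original innovations of nodes $1,\dots,i-1$, with energy at most $\Lambda_{j-1}\mathbb E_{P'}(c'_{i,y})^2$. By (7) and (8), the resulting expansion of $p=\mathbb Ep+\sum_id_i$ has energy at most
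$$(\mathbb Ep)^2+\frac{2^{j-1}\Lambda_{j-1}^2}{\beta}\sum_i\mathbb Ed_i^2\le\Lambda_j\mathbb Ep^2.\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 1 with $j=K$ and $\beta=\alpha^{K^2}$, and put $\Lambda=\Lambda_K$. Part (a) follows from (5). Part (b) follows from Cauchy–Schwarz, since the squares of all products of at most $K$ innovations sum to at most $(2n+1)^K$.

For (c), consider vector-valued expansions whose coefficients are linear in the indeterminates. The energy $\mathcal E$ is now a quadratic form. We prove by induction on the order $j$ that
$$\mathbb E\|p\|^4\preceq144^j\mathcal E^2,\tag{9}$$
where $\|\cdot\|$ is the Euclidean norm. For $j=0$ this is an equality.

For $j\ge1$, use (4) and set
$$M_i=c_0+\sum_{l\le i}d_l,\qquad Z_i=\|M_i\|^2,\qquad Z=\|p\|^2,\qquad W_i=\sum_y\|c_{i,y}\|^2.$$
Lagrange's identity gives $\|d_i\|^2\preceq2W_i$ and
$$(Z_i-Z_{i-1})^2=\langle d_i,M_i+M_{i-1}\rangle^2\preceq2\|d_i\|^2(Z_i+Z_{i-1}).$$
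Since $d_i$ is a martingale difference,
$$\mathbb E[Z_i^2-Z_{i-1}^2]=\mathbb E\big[2Z_{i-1}\|d_i\|^2+(Z_i-Z_{i-1})^2\big]\preceq\mathbb E[W_i(8Z_{i-1}+4Z_i)]\preceq12\,\mathbb E[W_iZ].$$
The last step uses that $W_i$ is $\mathcal F_{i-1}$-measurable, and that $\mathbb E[Z\mid\mathcal F_l]-Z_l=\mathbb E[\|p-M_l\|^2\mid\mathcal F_l]$ is a sum of squares. Likewise, $Z_0^2\preceq\mathbb E[Z_0Z]$.

Summing over $i$, with $W=\|c_0\|^2+\sum_iW_i$, gives
$$\mathbb EZ^2\preceq12\,\mathbb E[WZ]\preceq\tfrac12\mathbb EZ^2+72\,\mathbb EW^2.$$
Thus $\mathbb EZ^2\preceq144\,\mathbb EW^2$. Now $W$ is the squared norm of the vector $(c_0,(c_{i,y})_{i,y})$, which is an expansion of order $j-1$ with the same energy. This proves (9).

Finally, the minimum-energy expansion of $p\in\mathcal V$ depends linearly on $p$, and its energy is at most $\Lambda\mathbb Ep^2$. Hence $\mathcal E^2\preceq\Lambda^2(\mathbb Ep^2)^2$, and (c) follows. ∎

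## Appendix B. Proofs for Section 3.2

**Proof of Proposition 1.** *The relaxation contains every model.* Take a junction tree for $P'$, and root it at a bag containing $t$. List the variables bag by bag, starting with $t$. Give each $v\in B_i\setminus R_i$ the parent set consisting of $R_i$ and the earlier variables of $B_i\setminus R_i$. Let $w^t$ be the indicator vector of these $n$ families.

Then $w^t_{t,\emptyset}=1$ and $c(w^t)=\sum_i(e_{B_i}-e_{R_i})$. The latter does not depend on the root, because the sets $R_i$ are $\emptyset$ and the intersections of adjacent bags. So these weights are feasible for (2).

By (1), $P'$ is the product of its conditionals on these families. Gibbs' inequality gives $\hat{\mathbb E}\log P'(x_v\mid x_R)\le-H_\mu(v\mid R)$. Hence, for a feasible solution of (2) within $\zeta/2$ of optimal, the function
$$g_0(x)=\sum_{v,R}w^1_{v,R}\log\mu(x_v\mid x_R)$$
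satisfies $\hat{\mathbb E}g_0\ge\hat{\mathbb E}\log P'-\zeta/2$. Fix such a solution, and write $c=c(w^1)$.

*Rounding.* Let $\mathcal L$ be the polytope of consistent collections $\nu=(\nu_A)_{|A|\le K}$ of probability distributions. Define
$$F(\nu)=\sum_Ac_AH(\nu_A),\qquad G(\nu)=F(\nu)+\sum_{v,R}w^1_{v,R}\,\mathbb E_{\nu_{R\cup\{v\}}}\log\mu(x_v\mid x_R).$$
For every $t$, we have $F(\nu)=\sum_{v,R}w^t_{v,R}H_\nu(v\mid R)$. Conditional entropy is concave and $w^t_{t,\emptyset}\ge1$. Therefore both $G$ and $G(\nu)-H(\nu_{\{t\}})$ are concave.

For a prefix $u\in\Sigma^l$, let $\Phi(u)$ be the maximum of $G$ over those $\nu\in\mathcal L$ whose first $l$ variables equal $u$ with probability one. Gibbs' inequality gives $\Phi(\emptyset)\le0$. For a full assignment all entropies vanish, so $\Phi(x)=g_0(x)$.

Let $u$ have length $t-1$, and let $\nu^a$ attain $\Phi(ua)$. For any distribution $\pi$ on $\Sigma$, the mixture $\sum_a\pi_a\nu^a$ is feasible for $u$. Its marginal at $t$ is $\pi$, while each $\nu^a_{\{t\}}$ has zero entropy. Concavity of $G(\nu)-H(\nu_{\{t\}})$ gives $\Phi(u)\ge\sum_a\pi_a\Phi(ua)+H(\pi)$. Taking $\pi_a\propto e^{\Phi(ua)}$ yields
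$$\sum_ae^{\Phi(ua)}\le e^{\Phi(u)}.\tag{10}$$

Let $\hat\Phi$ be a deterministic approximation of $\Phi$ within $\zeta/(4n)$, and define $Q(a\mid u)\propto e^{\hat\Phi(ua)}$. By (10),
$$\log Q(a\mid u)\ge\Phi(ua)-\Phi(u)-\zeta/(2n).$$
Summing over the prefixes of $x$ gives $\log Q(x)\ge g_0(x)-\zeta/2$. We take $g=g_0-\zeta/2$.

*Computation.* The polytope $\mathcal L$ has $(nq)^{O(k)}$ variables and constraints. Inside $F$, mix $\nu$ with the uniform marginals with weight $\theta$. Since $\sum_A|c_A|\le2n$, this changes $F$ by $O(nK\theta\log(q/\theta))$. For a suitable inverse-polynomial $\theta$, the change is at most $\zeta/(8n)$, and the modified objective is concave with polynomially bounded gradient. Projected supergradient ascent then computes $\hat\Phi(u)$ in polynomial time. Evaluating or sampling $Q$ takes $nq$ such computations.

For $k=1$, take instead the rooted spanning tree minimizing $\sum_vH_\mu(v\mid\mathrm{parent}(v))$, which the Chow–Liu algorithm finds. Let $Q$ be the product of the corresponding conditionals of $\mu$, and let $g=\log Q$. The same use of Gibbs' inequality gives $\hat{\mathbb E}g\ge\hat{\mathbb E}\log P'$. ∎

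**Proof of Lemma 2.** Assume $\delta\le\min\{\alpha^K/2,\,1/(100\kappa)\}$. The pseudomarginals are at least $\alpha^K-\delta$, so Proposition 1 applies. It gives $f\in\mathcal V$, $\mathbb Ee^f\le1$ and $\hat{\mathbb E}f\ge-\delta^2$. Put $r=\|f\|_2$. Accuracy implies
$$-\mathbb Ef\le\delta r+\delta^2.\tag{11}$$
By Theorem 1(c) and the Paley–Zygmund inequality, $|f|\ge r/2$ with probability at least $9/(16\kappa)$. Since $e^u-1-u\ge\frac13\min\{u^2,|u|\}$ for all real $u$,
$$-\mathbb Ef\ge\mathbb E[e^f-1-f]\ge\frac{\min\{r^2,r\}}{24\kappa}.$$
Together with (11), this excludes $r>1$. It then gives $r^2\le24\kappa(\delta r+\delta^2)$, so $r\le48\kappa\delta$. The remaining claim follows from (11) and $\log Q\ge g$. ∎

## Appendix C. Proofs for Section 3.3

For the analysis only, let $\psi$ be an orthonormal basis of $\mathcal V$ in $L^2(P)$, and write $p=\langle z,\psi\rangle$. Theorem 1(b) gives $\|\psi(x)\|^2\le b:=(2n+1)^K\Lambda$. In particular, $\dim\mathcal V\le b$.

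**Proof of Lemma 3.** *The clean sample.* Let $S$ be the sample before corruption. An average of $m$ independent vectors of norm at most $a$ is within $3a\sqrt{\log(2/\tau)/m}$ of its mean with probability at least $1-\tau$ (Pinelis, 1994). By (3), we may therefore assume that the empirical means of $\psi^{\otimes2}$ and $\psi^{\otimes4}$ are within $\epsilon$ of their means under $\tilde P$, in Euclidean norm.

Cauchy–Schwarz gives $|\mathbb E_{\tilde P}p^2-\mathbb Ep^2|\le\gamma\sqrt\kappa\,\mathbb Ep^2$. Thus $s_0(p)=\mathbb E_Sp^2$ is $C\gamma$-accurate, and in particular $s_0\ge\|z\|^2/2$. Viewing the error in the fourth moments as a matrix acting on $z\otimes z$, and using $\tilde P\le3P$,
$$\mathbb E_Sp^4\preceq3\,\mathbb Ep^4+\|z\|^4\preceq(3\kappa+1)\|z\|^4\preceq\kappa's_0^2,\qquad\kappa'=16\kappa.\tag{12}$$

*The filter.* Give each observed point $x_i$ weight $w_i=1/m$, and let $s_w(p)=\sum_iw_ip(x_i)^2$. We decrease the weights while maintaining the invariant that uncorrupted points have lost no more total weight than corrupted points. At most $2\gamma^2$ of the mass of $S$ is then missing. By Cauchy–Schwarz and (12),
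$$s_w\ge(1-\gamma\sqrt{2\kappa'})\,s_0\ge s_0/2.\tag{13}$$

At each step, maximize $\sum_iw_iL(p(x_i)^4)$ over linear functionals $L$ on quartic forms that are nonnegative on squares and satisfy $L(s_w^2)\le1$. This is a semidefinite program. In coordinates where $s_w$ is the squared Euclidean norm, its feasible set is bounded and contains a ball of inverse-polynomial radius around a multiple of the Gaussian expectation. So a feasible $L$ within $1$ of the optimum can be found in polynomial time.

Put $\sigma_i=L(p(x_i)^4)\ge0$, and stop if $\sum_iw_i\sigma_i\le8\kappa'$. Otherwise replace $w_i$ by $w_i(1-\sigma_i/\sigma_{\max})$, where the maximum is over points of positive weight. By (12) and (13), uncorrupted points contribute at most
$$L(\mathbb E_Sp^4)\le\kappa'L(s_0^2)\le4\kappa'$$
to $\sum_iw_i\sigma_i$. This is less than half the total, so the invariant is preserved. Each step sets a weight to zero, so there are at most $m$ steps.

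At termination the optimum is at most $9\kappa'$. Taking $L$ to be evaluation at a fixed $p$ gives $\sum_iw_ip(x_i)^4\le9\kappa's_w(p)^2$. Corrupted points have total weight at most $\gamma^2$, so Cauchy–Schwarz gives $s_w\le s_0+3\gamma\sqrt{\kappa'}\,s_w$. Together with (13), this shows that $s_w$ is $C\gamma$-accurate. ∎

**Proof of Lemma 4.** We use the following guarantee for the weighted spectral filter (Diakonikolas & Kane, 2023, Chapter 2).

> There is an absolute constant $C_0$ such that the following holds for sufficiently small $\epsilon$ and all $\delta\ge C_0\epsilon$. Let $S$ be a multiset of vectors. Suppose that every $S'\subseteq S$ with $|S'|\ge(1-C_0\epsilon)|S|$ satisfies $\|\mathbb E_{S'}Y-\mu\|\le\delta$ and $\|\mathbb E_{S'}(Y-\mu)(Y-\mu)^\top-I\|_{\mathrm{op}}\le\delta^2/(C_0\epsilon)$. Given $\epsilon$, $\delta$ and an $\epsilon$-corruption of $S$, a deterministic polynomial-time algorithm returns $\hat\mu$ with $\|\hat\mu-\mu\|=O(\delta)$.

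*The clean sample.* Let $t=\log(1/\epsilon)\ge2$ and $T=e\sqrt{(2t)^K\Lambda}$. For $\|p\|_2=1$, Theorem 1(a) gives
$$\mathbb E(p^2-T^2)_+\le T^2(\|p\|_t/T)^t\le T^2\epsilon.$$
The function $(\langle z,\psi\rangle^2-T^2)_+$ takes values in $[0,b]$ and is $2b$-Lipschitz in $z$ on the unit sphere. Apply Hoeffding's inequality on an $\epsilon/(8b)$-net of the sphere, of size at most $(24b/\epsilon)^b$. Also apply the vector concentration bound above to $\psi$ and $\psi^{\otimes2}$. By (3), with probability at least $1-\tau$, the clean sample $S$ satisfies
$$|\mathbb E_Sp-\mathbb Ep|\le\epsilon,\qquad|\mathbb E_Sp^2-1|\le\epsilon,\qquad\mathbb E_S(p^2-T^2)_+\le2T^2\epsilon$$
for all $p\in\mathcal V$ with $\|p\|_2=1$. Any $C_0\epsilon m$ points therefore contribute $O(T^2\epsilon)$ to $\mathbb E_Sp^2$. By Cauchy–Schwarz, they contribute $O(T\epsilon)$ to $\mathbb E_S|p|$.

*Whitening.* Let $(1,\phi)$ be a known basis of $\mathcal V$. Given an $\eta$-accurate form $s$, define a matrix $\Gamma$ by $v^\top\Gamma v=\min_a s(a+\langle v,\phi\rangle)$. This is within a factor $1\pm\eta$ of $\mathrm{Var}\langle v,\phi\rangle$. Put $Y=\Gamma^{-1/2}\phi$ and $\mu=\mathbb EY$.

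For a unit vector $v$, the function $p=\langle v,Y-\mu\rangle$ has mean zero and $|\mathbb Ep^2-1|\le2\eta$. Hence every $S'$ as in the quoted guarantee satisfies
$$|\mathbb E_{S'}p|=O(T\epsilon),\qquad|\mathbb E_{S'}p^2-1|=O(\eta+T^2\epsilon).$$
The filter thus returns $\hat\mu$ within $O(T\epsilon+\sqrt{\epsilon\eta})$ of $\mu$. Define $\hat{\mathbb E}(a+\langle v,Y\rangle)=a+\langle v,\hat\mu\rangle$. Since $\|v\|\le2\|a+\langle v,Y\rangle\|_2$, this functional has the stated accuracy. ∎

**Proof of Lemma 5.** Let $h=e^{\min\{f,1\}}$, so that $hP\le Q$. Since $e^u\ge1+u$ and $\min\{f,1\}\ge f-f^2$, we have $1-2\gamma^2\le\mathbb Eh\le1$. Put $\rho=1-\mathbb Eh$ and $\tilde P=hP/(1-\rho)$. The remainder $Q-hP$ is nonnegative and has mass $\rho$. Moreover, $\tilde P\le eP/0.98\le3P$. Finally, $|h-1|\le2|f|$ gives
$$\|\tilde P/P-1\|_2\le(2\gamma+2\gamma^2)/0.98\le3\gamma.\qquad∎$$

**Proof of Theorem 2.** Give each of the $O(\log(1/\epsilon))$ random events below an equal share of the failure probability. This only changes the constant in (3). If a subroutine's precondition fails or its time bound is exceeded, the algorithm returns the uniform distribution. Write $\epsilon_*=\epsilon\log^{K/2}(1/\epsilon)$.

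By Lemma 3 with $\tilde P=P$, the initial form is $C\sqrt\epsilon$-accurate. By Lemma 4, the first functional is $\delta_0$-accurate with $\delta_0=C\epsilon^{3/4}$.

Suppose that the functional in round $j$ is $\delta_j$-accurate, where $\epsilon\le\delta_j\le1/C$. By Lemma 2, Lemma 5 applies with $\gamma=48\kappa\delta_j$. By a Chernoff bound, a sample from $Q$ can be coupled to be a $4\gamma^2$-corrupted sample from $\tilde P$, except with probability $e^{-2\gamma^2m/3}$. Lemma 3, with parameter $3\gamma$, then returns a $C\delta_j$-accurate form.

The event in Lemma 4 holds for all forms at once, so the input sample can be reused. The next functional has accuracy at most $C_1(\epsilon_*+\sqrt{\epsilon\delta_j})$, where $C_1$ depends only on $k$ and $\alpha$. By the AM–GM inequality, we may take
$$\delta_{j+1}=\tfrac12\delta_j+C_2\epsilon_*,$$
with $C_2\ge1$ depending only on $k$ and $\alpha$.

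Thus $\epsilon\le\delta_j\le2^{-j}\delta_0+2C_2\epsilon_*$ for all $j$, and the smallness conditions hold throughout when $\epsilon\le1/C$. In the last round $\delta_j\le C\epsilon_*$. Lemma 2 gives the KL bound, and Pinsker's inequality gives the total variation bound. The running times follow from Proposition 1 and Lemmas 3 and 4. ∎
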